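\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Exact Age of Information in Multi-hop Networks with Exponential Relays, Cross Traffic\\ and Last-hop Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Age of Information (AoI) tells how old the newest status update held by a monitor is. We study it in a stationary line network with Poisson flows and infinite buffers, where $N$ exponential first-come first-served relays feed a last node with $K$ non-preemptive priority levels and general service times. Already for two hops and two levels, the existing analysis rests on an approximation. We derive the exact transforms of the AoI, the peak AoI and the delay for all $N$ and $K$ and for a flow of any level. For arbitrary routes of the other flows along the line, they are given by series of explicit terms with a geometric error bound. If each other flow visits a single node, the peak AoI transform is an explicit $N$-fold integral. If the relays have distinct rates and carry no other flow, it is a sum of $N+1$ terms, and the average AoI has a closed form when the service times have finite variance.
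\end{abstract}

\section{Introduction}

A monitor that tracks a remote process acts on the last update it has received. The \textit{Age of Information} (AoI) \cite{kaul} is the time since that update was generated, and the \textit{Peak Age of Information} (PAoI) is the value of the AoI just before the next update is delivered.

Updates often travel over several links. In edge computing they are first transmitted and then processed \cite{edge}. In a satellite constellation they pass through a chain of relays, each of which also collects traffic from the ground \cite{tributary}. The flows that meet at the last link have then accumulated different delays, and priorities are a natural way to compensate for this.

Vikhrova \textit{et al.} \cite{source} proposed a two-hop model of this situation. Priority packets cross an $M/M/1$ relay and then share a general-service node with non-priority packets. To obtain the Laplace--Stieltjes Transforms (LSTs) of the AoI and the PAoI, they assume that a priority packet is blocked by a non-priority one with a fixed probability, and they present the outcome as bounds. More hops and more priority levels are left as future work. The obstacle is that the blocking depends on the gap between two updates, and this gap is correlated with the delays at all earlier nodes.

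In this paper we remove the approximation and carry out both extensions. We also allow Poisson cross traffic at every hop. For $N$ exponential First Come First Served (FCFS) relays followed by a general-service node with $K$ non-preemptive levels, we obtain the following exact results for a flow of any level.
\begin{itemize}
\item If each other flow visits one node, the PAoI and AoI transforms are given by an explicit $N$-fold integral (Theorem~\ref{th:int}).
\item If the relays carry no other flow and have distinct rates, the integral becomes a finite sum. With finite second moments, the average AoI has a closed form (Theorem~\ref{th:sum}). This solves the model of \cite{source}.
\item For arbitrary routes along the line, the transforms are given by geometrically convergent series (Theorem~\ref{th:series}). If no flow coming from the relays outranks the observed one, the series can be truncated with an error bound that does not involve the service times.
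\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:analysis} contains the derivations, Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:concl} concludes.

\section{Related works}
\label{sec:related}

For two FCFS nodes and a single flow, the average AoI with exponential service is given in \cite{kam} (see also \cite[Theorem~2]{aged}). The PAoI distribution with an exponential or deterministic second node is derived in \cite{edge}. That work uses the independence of the delays of the previous packet at the two nodes, which is also our starting point. The authors of \cite{aged} treat the upstream delay as an initial age and bound the average AoI of longer tandems. Lines of preemptive memoryless servers, which discard packets, are solved in \cite{yates}.

For FCFS lines with cross traffic, \cite{tributary} gives bounds and approximations. A formula for the average AoI is proposed in \cite{kouk} by adding single-node terms. It is not exact, since for two nodes it lacks the interaction term found in \cite{kam}.

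At a single node, the AoI distribution is expressed through the delay and the PAoI in \cite{inoue}. Inoue and Takine \cite{multi} solve the multi-source FCFS $M/GI/1$ queue by following the transient workload between two updates, and \cite{mandjes} allows non-Poisson updates. We borrow this idea and extend it to priorities and to a sequence of nodes. Single-node priority systems are studied in \cite{kaulprio} for the average AoI with packet discarding, and in \cite{xu} for the average PAoI. We are not aware of an exact AoI distribution for infinite-buffer FCFS lines with cross traffic at several hops, or for a relayed flow under non-preemptive priorities.

\section{System model}
\label{sec:model}

We consider $N+1$ nodes in series with infinite buffers. Nodes $k=1,\dots,N$ are FCFS \textit{relays}, and relay $k$ has exponential service times of rate $\mu_k$. Node $N+1$ is the \textit{gateway}. It has priority levels $1,\dots,K$, level $1$ being the highest. It is work-conserving, never interrupts a service, and is FCFS within each level. Service times of level $l$ are positive, with LST $\beta_l$, mean $b_l$ and second moment $b_l^{(2)}\le\infty$.

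There are finitely many Poisson flows. Each enters at some node, visits consecutive nodes and leaves. A flow that reaches the gateway has a fixed level. All external arrival processes and service times are independent. Let $\Lambda_k$ be the total rate at relay $k$, let $\lambda_l$ be the total rate of level $l$ at the gateway, and put $\rho_l=\lambda_lb_l$. We assume
\[
\theta_k=\mu_k-\Lambda_k>0,\qquad \rho=\textstyle\sum_l\rho_l<1,
\]
and we work in the stationary regime.

We observe a \textit{tagged} flow of rate $\lambda$ and level $p$ that visits all nodes. Other flows that enter the network at the gateway are called \textit{direct}, and $\lambda_l^0$ is their rate at level $l$. The remaining flows at the gateway, including the tagged one, are called \textit{relayed}.

A typical tagged packet, in the Palm sense, is generated at time $0$. We call it the \textit{leader}, and we call the next tagged packet the \textit{follower}. The delivery time of the leader is the system delay $T$, and that of the follower is the PAoI $A$. Let $\tau$, $\alpha$ and $\delta$ be the LSTs of $T$, $A$ and the stationary AoI $\Delta$. Throughout, $s>0$. The AoI grows from $T$ to $A$ between the two deliveries, so its density is $\lambda(\Prob\{T\le x\}-\Prob\{A\le x\})$ \cite{inoue} and
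\begin{equation}
\label{eq:aoi}
\delta(s)=\frac{\lambda}{s}\big(\tau(s)-\alpha(s)\big).
\end{equation}

We use two classical results. The first is the theorem of Burke and Reich \cite{burke,reich}, \cite[Sec.~2.2]{kelly}. In a stationary FCFS $M/M/1$ queue with rates $\Lambda<\mu$, the departures form a Poisson process. The delay of a typical packet is exponential with rate $\mu-\Lambda$, and it is independent of the earlier departures, timed from its own. The same holds with flow labels attached to the packets, because the labels are i.i.d.\ and independent of all times.

It follows that our analysis applies to every flow that reaches the gateway. If a flow enters at a later node, we delete the earlier relays and regard their output as external Poisson traffic. A flow that enters at the gateway corresponds to $N=0$. Independent link erasures are also covered: split each flow according to the link on which its packets are lost.

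For the second result, put
\[
\phi_j(u)=u-\sum_{l\le j}\lambda_l^0\big(1-\beta_l(u)\big),\qquad j=0,\dots,K.
\]
For $\re q>0$, the equation $\phi_j(u)=q$ has exactly one root $\psi_j(q)$ with positive real part. Let $U(t)$ start from $x\ge0$, decrease at unit rate, and jump by the service times of direct arrivals of levels $l\le j$. Its first time $H$ at zero is a delay cycle \cite{takagi}, with
\begin{equation}
\label{eq:hit}
\E[e^{-qH}]=e^{-x\psi_j(q)}.
\end{equation}
Note that $\psi_0(q)=q$. We write $\sigma=\psi_{p-1}(s)$. Removable singularities are always filled in by continuity. Table~\ref{tab:not} collects the main symbols.

\begin{table}[t]
\centering
\caption{Main symbols}
\label{tab:not}
\begin{tabular}{lp{5.9cm}}
\hline
\textbf{Symbol} & \textbf{Meaning}\\
\hline
$\lambda$, $p$ & Rate and level of the tagged flow\\
$\mu_k$, $\Lambda_k$, $\theta_k$ & Service rate, arrival rate and their difference at relay $k$\\
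$\lambda_l$, $\lambda_l^0$ & Total and direct rate of level $l$\\
$\phi_j$, $\psi_j$ & Exponent of direct levels $l\le j$ and its inverse\\
$T_k$ & Delay of the leader at relay $k$\\
$D_k$ & Gap between leader and follower after relay $k$\\
$V_j$, $w_j$ & Gateway work seen by level $j$ and its stationary LST\\
$\tau$, $\alpha$, $\delta$ & LSTs of system delay, PAoI and AoI\\
\hline
\end{tabular}
\end{table}

\section{Analysis}
\label{sec:analysis}

We first describe what the leader sees and how the gateway evolves after its arrival. We then combine these two parts for three traffic patterns. In each subsection the derivation comes first and is followed by the statement that it proves.

\subsection{Packets ahead of the leader}

The arrival time of the leader at node $k$ is determined by the nodes before $k$. Timed from this instant, the other external arrivals at node $k$ are therefore Poisson and independent of those nodes. Number the service times at node $k$ in order of arrival, starting from the leader (level by level at the gateway). They too are independent of the earlier nodes and of the arrivals.

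We split these inputs at the leader. The \textit{rear inputs} of node $k$ are its later external arrivals and the service times of its later packets. The other inputs are \textit{front inputs}. The front and rear inputs of all nodes are mutually independent. There is no overtaking at the relays, so the leader's relay delays $T_1,\dots,T_N$ and the gateway state it finds depend on front inputs only.

We claim that the labelled arrivals at node $k$ before the leader, timed from its arrival, are Poisson and independent of $T_1,\dots,T_{k-1}$. This is clear for $k=1$. Suppose it holds for some $k\le N$. The delay $T_k$ and the departures from relay $k$ before the leader are functions of those arrivals and of the front service times at relay $k$. Hence they are jointly independent of $T_1,\dots,T_{k-1}$. By the theorem of Burke and Reich, $T_k$ is exponential with rate $\theta_k$, and these departures are Poisson and independent of $T_k$. Removing the flows that leave and adding the external arrivals at node $k+1$ gives the claim for $k+1$. This induction proves the following.

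\begin{lemma}
\label{lem:front}
The delays $T_1,\dots,T_N$, the gateway state found by the leader, and the rear inputs of the nodes are mutually independent. The delay $T_k$ is exponential with rate $\theta_k$, and the gateway state has the stationary law of the $M/G/1$ priority queue with rates $\lambda_l$.
\end{lemma}

\subsection{The gateway between two relayed packets}

Let $V_j(t)$ be the residual time of the ongoing service plus the service times of all waiting packets of levels $l\le j$. It decreases at unit rate when the gateway is busy and is zero when the gateway is idle. It has two kinds of jumps:
\begin{itemize}
\item[J1:] a packet of level $l\le j$ arrives, and $V_j$ grows by its service time;
\item[J2:] a packet of level $l>j$ starts service, and $V_j$ jumps from $0$ to its service time.
\end{itemize}
Write $S_t$ for the size of a jump at time $t>0$. For $\re q>0$ and $\re u\ge0$, following $e^{-qt-uV_j(t)}$ from $0$ to $\infty$ gives
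\begin{align}
e^{-uV_j(0)}={}&\int_0^\infty e^{-qt-uV_j(t)}\big(q-u\mathbf 1\{\text{busy at }t\}\big)dt\nonumber\\
&+\sum_t e^{-qt-uV_j(t-)}\big(1-e^{-uS_t}\big).\label{eq:path}
\end{align}
Balances of this kind are standard \cite{kella}. We use one for each level $j\ge p$, and together they determine the unknown blocking by the lower levels.

Fix the arrival times and levels of the relayed packets behind the leader. By Lemma~\ref{lem:front}, this does not change the law of the state found by the leader, the direct arrivals or the gateway service times. Move the time origin to a fixed instant at or after the leader's arrival, and suppose that only direct packets arrive after it. Define
\[
f_j(u)=\E[e^{-uV_j(0)}],\quad F_j(u)=\int_0^\infty\! e^{-qt}\E[e^{-uV_j(t)}]dt,
\]
and $I=\int_0^\infty e^{-qt}\Prob\{\text{idle at }t\}dt$. Let $m_l$ be the expected sum of $e^{-qt}$ over the times $t>0$ at which a service of level $l$ starts.

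The service time of a packet is independent of the time at which its service starts. Jumps J2 therefore contribute $m_l(1-\beta_l(u))$ to the mean of \eqref{eq:path}. These sums converge absolutely, since service intervals are disjoint and so $m_l(1-\beta_l(q))\le1$ for real $q$. Jumps J1 are Poisson and contribute $\lambda_l^0(1-\beta_l(u))F_j(u)$. Hence
\begin{equation}
\label{eq:res}
F_j(u)=\frac{f_j(u)-uI-\sum_{l>j}m_l\big(1-\beta_l(u)\big)}{q-\phi_j(u)}.
\end{equation}
Since $F_j$ is finite, the numerator vanishes at $\psi_j=\psi_j(q)$. Taking $j=K$ and then $j=K-1,\dots,p$ yields
\begin{align}
I&=f_K(\psi_K)/\psi_K,\label{eq:I}\\
m_{j+1}&=\frac{f_j(\psi_j)-\psi_jI-\sum_{l>j+1}m_l\big(1-\beta_l(\psi_j)\big)}{1-\beta_{j+1}(\psi_j)}.\label{eq:m}
\end{align}
The denominators are nonzero because $\re\psi_j>0$.

\begin{lemma}
\label{lem:gate}
If only direct packets arrive after the time origin, then $(F_p,\dots,F_K)=\mathcal R_q(f_p,\dots,f_K)$, where $\mathcal R_q$ is the linear map defined by \eqref{eq:res}--\eqref{eq:m}.
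\end{lemma}

We need two variants of this balance. Applying it to the process $U$ of \eqref{eq:hit}, stopped at $H$, gives
\begin{equation}
\label{eq:kill}
\E\int_0^He^{-qt-uU(t)}dt=\frac{e^{-ux}-e^{-x\psi_j(q)}}{q-\phi_j(u)}.
\end{equation}
In the stationary gateway, the idle probability is $1-\rho$, and packets of level $l$ arrive and start service at rate $\lambda_l$. The undiscounted balance over a unit interval then gives the known LST of $V_j$,
\begin{equation}
w_j(u)=\frac{(1-\rho)u+\sum_{l>j}\lambda_l(1-\beta_l(u))}{u-\sum_{l\le j}\lambda_l(1-\beta_l(u))}.
\end{equation}
Just after the leader arrives, the vector of transforms is thus $v=(v_p,\dots,v_K)$ with $v_j=w_j\beta_p$.

Suppose that no relayed flow has a level $l<p$. A tagged packet then waits for a delay cycle started by the work $V_p$ that it finds. By \eqref{eq:hit}, the leader's gateway delay has LST $\tau_{\rm g}(s)=w_p(\sigma)\beta_p(s)$, and Lemma~\ref{lem:front} gives
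\begin{equation}
\label{eq:tau}
\tau(s)=\tau_{\rm g}(s)\prod_{k=1}^N\frac{\theta_k}{\theta_k+s}.
\end{equation}
If the tagged flow is the only relayed flow, let $g_y(s)$ be the LST of the follower's gateway delay when it arrives $y$ time units after the leader. By Lemma~\ref{lem:gate} and \eqref{eq:hit},
\begin{equation}
\label{eq:g}
g(s,q):=\int_0^\infty e^{-qy}g_y(s)\,dy=\beta_p(s)\,(\mathcal R_qv)_p(\sigma).
\end{equation}

\subsection{One-hop cross traffic}

Assume that every non-tagged flow visits a single node. Relay $k$ then has its own cross traffic of rate $\nu_k=\Lambda_k-\lambda\ge0$. Let $D_0$ be the generation time of the follower, and let $D_k$ be the time between the departures of leader and follower from relay $k$. Define
\[
h_k(y)\,dy=\E\big[e^{-s(T_1+\dots+T_k)};D_k\in dy\big],
\]
and let $\hat h_k$ be the Laplace transform of $h_k$. We have $h_0(y)=\lambda e^{-\lambda y}$. For $k\ge1$ the density exists and is at most $\mu_k$, because $D_k$ ends with an independent exponential service time.

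The PAoI is the sum of $T_1+\dots+T_N$, the gap $D_N$ and the follower's gateway delay. By Lemma~\ref{lem:front},
\begin{equation}
\label{eq:split}
\alpha(s)=\int_0^\infty h_N(y)e^{-sy}g_y(s)\,dy.
\end{equation}

To pass from $h_{k-1}$ to $h_k$, let $Z(t)$ be the workload of relay $k$ at time $t$ after the leader's arrival, counting only cross traffic among the later arrivals. Then $Z(0)=T_k$. Given $D_{k-1}=y$, we have
\[
D_k=y+Z(y)+S-T_k,
\]
where $S$ is the follower's service time. The gap $D_{k-1}$ is a function of $T_1,\dots,T_{k-1}$ and the rear inputs of the earlier relays. So $(Z,S)$ is independent of $(T_1,\dots,T_{k-1},D_{k-1})$ by Lemma~\ref{lem:front}. For $0<\re u<s$, it follows that
\begin{align}
\hat h_k(u)&=\int_0^\infty h_{k-1}(y)e^{-uy}a(y)\,dy,\label{eq:step}\\
a(y)&=\frac{\mu_k}{\mu_k+u}\E\big[e^{-(s-u)T_k-uZ(y)}\big],\nonumber
\end{align}
where $|a(y)|\le1$.

Let $J_k(q,u)=\int_0^\infty e^{-qy}a(y)dy$ for $\re q>0$, and omit the index $k$ on $\mu$, $\nu$ and $\theta$. The exponent of the cross traffic is $\varphi(u)=u-\nu u/(\mu+u)$. The root $\chi$ of $\varphi(\chi)=q$ is determined by
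\begin{equation}
\label{eq:chi}
\chi^2+(\mu-\nu-q)\chi-q\mu=0,\qquad\re\chi>0.
\end{equation}
Conditionally on $T_k$, equations \eqref{eq:res} and \eqref{eq:I} with a single level apply to $Z$. Averaging over $T_k$ gives
\[
J_k(q,u)=\frac{\mu}{\mu+u}\cdot\frac{\frac{\theta}{\theta+s}-\frac{u}{\chi}\frac{\theta}{\theta+s+\chi-u}}{\varphi(\chi)-\varphi(u)}.
\]
The numerator and the denominator of the second fraction share the factor $\chi-u$. Cancelling it, we obtain
\begin{align}
J_k(q,u)={}&\frac{\theta\,(\theta+s+\chi)}{(\theta+s)(\theta+s+\chi-u)}\nonumber\\
&\times\frac{\mu(\mu+\chi)}{\chi\,[(\mu+\chi)(\mu+u)-\nu\mu]}.\label{eq:J}
\end{align}

For $k=1$, \eqref{eq:step} reads $\hat h_1(u)=\lambda J_1(u+\lambda,u)$. For $k\ge2$, choose $0<c<\re u$. Both $h_{k-1}(y)e^{-cy}$ and $a(y)e^{-(u-c)y}$ are square integrable on $(0,\infty)$, so Parseval's identity gives
\[
\hat h_k(u)=\frac1{2\pi i}\int_{\re z=c}\hat h_{k-1}(z)J_k(u-z,u)\,dz.
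\]
The integral converges absolutely by the Cauchy--Schwarz inequality. The same argument applies to \eqref{eq:split}, since $0\le g_y(s)\le1$. Chaining these identities proves our first result.

\begin{theorem}
\label{th:int}
Let $N\ge1$ and let every non-tagged flow visit a single node. With $u_0=-\lambda$,
\begin{align}
\alpha(s)={}&\frac{\lambda}{(2\pi i)^N}\int\!\cdots\!\int g(s,s-u_N)\nonumber\\
&\times\prod_{k=1}^NJ_k(u_k-u_{k-1},u_k)\,du_1\cdots du_N,
\end{align}
where $g$ and $J_k$ are given by \eqref{eq:g} and \eqref{eq:J}. The variable $u_k$ runs upwards along $\re u_k=ks/(N+1)$, and the integrals are taken in the order $u_1,\dots,u_N$. The delay and AoI transforms are \eqref{eq:tau} and \eqref{eq:aoi}.
\end{theorem}

\subsection{Dedicated relays}

Now let the relays carry only the tagged flow and have distinct rates. Then $\theta_k=\mu_k-\lambda$ and $D_k=(D_{k-1}-T_k)^++S$. The map $h_{k-1}\mapsto h_k$ is linear. We evaluate it on $e^{-xy}$, with $x\ge\lambda$ and $x\ne\mu_k$, in two cases.
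\begin{itemize}
\item[B1:] The follower arrives before the leader leaves. This case has weight $\theta_k/[(\theta_k+s)(\theta_k+s+x)]$, and $D_k=S$.
\item[B2:] The follower arrives $t>0$ time units after the leader leaves. This case has weighted density $\theta_ke^{-xt}/(\theta_k+s+x)$, and $D_k=t+S$.
\end{itemize}
The image of $e^{-xy}$ is therefore
\[
\frac{\theta_k\mu_k}{\theta_k+s+x}\left[\frac{e^{-\mu_ky}}{\theta_k+s}+\frac{e^{-xy}-e^{-\mu_ky}}{\mu_k-x}\right].
\]
Put $e_x(y)=e^{-xy}/(x-\lambda+s)$ and $z(x)=x(x-\lambda+s)$. The function $z$ is strictly increasing for $x\ge\lambda$, and $z(\mu_k)-z(x)=(\mu_k-x)(\theta_k+s+x)$. The map becomes
\[
e_x\mapsto-\theta_k\mu_k\,\frac{e_x-e_{\mu_k}}{z(x)-z(\mu_k)}.
\]
Each relay thus takes one divided difference in the variable $z$. Since $h_0=\lambda se_\lambda$, induction gives, with $\mu_0=\lambda$,
\[
h_N=\lambda s\prod_{k=1}^N\theta_k\mu_k\sum_{j=0}^N\frac{e_{\mu_j}}{\prod_{0\le k\le N,\,k\ne j}\big(z(\mu_k)-z(\mu_j)\big)}.
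\]
Separating the term $j=0$, we get
\begin{equation}
\label{eq:hN}
h_N(y)=P(s)\lambda e^{-\lambda y}-\lambda s\sum_{j=1}^N\xi_j(s)\mu_je^{-\mu_jy},
\end{equation}
where $P(s)=\prod_{k=1}^N\mu_k/(\mu_k+s)$ and
\[
\xi_j(s)=\frac1{(\mu_j+s)(\theta_j+s)}\prod_{\substack{k=1\\k\ne j}}^N\frac{\theta_k\mu_k}{(\mu_k-\mu_j)(\mu_k+\theta_j+s)}.
\]

Let $G(s,x)=x\,g(s,s+x)$. This is the LST of the gap plus the follower's gateway delay when the gap is exponential with rate $x$. Substituting \eqref{eq:hN} in \eqref{eq:split} gives \eqref{eq:alphaN} below. Integrating \eqref{eq:hN} shows that the product in \eqref{eq:tau} equals $P(s)-\lambda s\sum_j\xi_j(s)$, and \eqref{eq:aoi} then gives \eqref{eq:deltaN}.

For the average AoI, let all $b_l^{(2)}$ be finite. Let $M(x)$ be the mean gateway delay of the follower after an exponential gap of rate $x$. Its mean waiting time is the mean of the work $V_p$ that it finds, divided by $\phi_{p-1}'(0)$. Differentiating \eqref{eq:res} at $u=0$ gives
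\begin{align}
M(x)=b_p+\frac1{\phi_{p-1}'(0)}\Big[&\frac{\sum_l\lambda_lb_l^{(2)}}{2(1-\sum_{l\le p}\rho_l)}+b_p-\frac{\phi_p'(0)}x\nonumber\\
&+I(x)+\sum_{l>p}b_lm_l(x)\Big].\label{eq:M}
\end{align}
Here $I(x)$ and $m_l(x)$ are \eqref{eq:I} and \eqref{eq:m} with $f=v$ and $q=x$.

Consider the system without relays, with interarrival time $Y$ and follower delay $T'$. Since $T'$ has LST $\tau_{\rm g}$, we have $-\tau_{\rm g}'(0)=M(\lambda)$ and
\[
\frac{\lambda}{s}\big(\tau_{\rm g}(s)-G(s,\lambda)\big)=\lambda\,\E\int_{T'}^{T'+Y}e^{-st}dt.
\]
This is the LST of a probability law with mean
\[
\lambda\E[Y^2/2+YT']=1/\lambda+M(\lambda)-\lambda M'(\lambda).
\]
The law with LST $G(\cdot,x)$ has mean $1/x+M(x)$. Differentiating \eqref{eq:deltaN} at $s=0$ now gives \eqref{eq:meanN}.

\begin{theorem}
\label{th:sum}
Let $N\ge0$, and let the relays have distinct rates and carry only the tagged flow. Then
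\begin{align}
\alpha(s)={}&P(s)G(s,\lambda)-\lambda s\sum_{j=1}^N\xi_j(s)G(s,\mu_j),\label{eq:alphaN}\\
\delta(s)={}&P(s)\frac\lambda s\big(\tau_{\rm g}(s)-G(s,\lambda)\big)\nonumber\\
&+\lambda^2\sum_{j=1}^N\xi_j(s)\big(G(s,\mu_j)-\tau_{\rm g}(s)\big).\label{eq:deltaN}
\end{align}
If all $b_l^{(2)}$ are finite, then
\begin{align}
\E[\Delta]={}&\frac1\lambda+\sum_{k=1}^N\frac1{\mu_k}+M(\lambda)-\lambda M'(\lambda)\nonumber\\
&+\lambda^2\sum_{j=1}^N\xi_j(0)\Big(\frac1{\mu_j}+M(\mu_j)-M(\lambda)\Big).\label{eq:meanN}
\end{align}
\end{theorem}

The transforms for repeated rates are the limits of \eqref{eq:alphaN} and \eqref{eq:deltaN}, because the law of $(T_1,\dots,T_N,D_N)$ is continuous in the rates in total variation. The symmetry in the rates agrees with Weber's interchangeability theorem \cite{weber}. For $N=0$ and $K=1$ we recover the result of \cite{multi}.

\subsection{Arbitrary routes}

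We now drop all restrictions on the routes and levels of the other flows, and take $N\ge1$. A single gap no longer describes what lies between leader and follower. In addition, packets that were behind the follower at the relays may overtake it at the gateway.

Let $X(t)$ list, for each relay and in order, the packets present that arrived there no earlier than the leader. It records their flows, marks the leader and the follower, and records whether these two have reached the gateway. By Lemma~\ref{lem:front}, $X$ is a Markov chain that starts with the leader alone at relay $1$. It has three kinds of transitions:
\begin{itemize}
\item the leader leaves relay $k$ at rate $\theta_k$;
\item after the leader has left relay $k$, the first packet there, if any, leaves at rate $\mu_k$ and continues along its route;
\item after the leader has reached relay $k$, each flow that enters there adds packets at its own rate.
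\end{itemize}
The total jump rate is at most $\bar c$, defined as the sum of all $\mu_k$ and of the rates of all flows that enter at a relay. The chain is independent of the gateway state found by the leader, of the direct arrivals timed from then, and of the gateway service times.

Let $t_n$ be the time of the $n$-th jump, with $t_0=0$. A path $\pi$ is a possible sequence of the first $n$ jumps, and we also write $\pi$ for the event that it occurs. Let $c_\pi$ be the total jump rate in its last state, and put $q=s+c_\pi$. Let $\pi'$ extend $\pi$ by a jump of rate $r$. Given $\pi$, this jump occurs after a further time $t$ with density $re^{-c_\pi t}$, independently of $t_n$ and of the gateway. Until then, only direct packets reach the gateway. We attach a weight $f_\pi$ to each path, in three cases.

\paragraph*{Case C1, the leader is at a relay} Put $f_\pi=\E[e^{-st_n};\pi]$. The empty path has weight $1$, and
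\begin{equation}
\label{eq:C1}
f_{\pi'}=rf_\pi/q.
\end{equation}
If the jump takes the leader to the gateway, we multiply \eqref{eq:C1} by the vector $v$ and pass to C2.

\paragraph*{Case C2, the leader has reached the gateway and the follower has not} The weight is the vector
\[
f_{\pi,j}(u)=\E[e^{-st_n-uV_j(t_n)};\pi],\qquad j=p,\dots,K.
\]
Let $F=\mathcal R_qf_\pi$, and let $I$ be the corresponding value of \eqref{eq:I}. Apply Lemma~\ref{lem:gate} conditionally on $X$ up to $t_n$, and average using linearity. This gives
\begin{align*}
\E[e^{-st_{n+1}-uV_j(t_{n+1}-)};\pi']&=rF_j(u),\\
\E[e^{-st_{n+1}};\pi',\text{ idle at }t_{n+1}-]&=rI.
\end{align*}
If the jump brings no packet to the gateway, then $f_{\pi'}=rF$. If it brings a packet of level $l$ other than the follower, then
\begin{equation}
\label{eq:C2}
f_{\pi',j}=\begin{cases}r\beta_lF_j,&l\le j,\\ r\big(F_j-(1-\beta_l)I\big),&l>j,\end{cases}
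\end{equation}
because a packet with $l>j$ changes $V_j$ on arrival only if it finds the gateway idle. If the jump brings the follower, we set $f_{\pi'}=rF_p$ and pass to C3.

\paragraph*{Case C3, the follower has reached the gateway} Let $U(t)$ be the work present that must be done before the follower starts service. Initially this is the value of $V_p$ that the follower finds. Its service starts at the first time $B$ at which $U=0$. The weight is
\[
f_\pi(u)=\E[e^{-st_n-uU(t_n)};\pi,\,B\ge t_n].
\]
Between jumps of $X$, the process $U$ behaves as in \eqref{eq:hit} with $j=p-1$. By \eqref{eq:kill},
\begin{equation}
\label{eq:C3}
f_{\pi'}(u)=r\,\frac{f_\pi(u)-f_\pi(\psi_{p-1}(q))}{q-\phi_{p-1}(u)},
\end{equation}
with an extra factor $\beta_l(u)$ if the jump brings a packet of level $l<p$ to the gateway. By \eqref{eq:hit},
\begin{equation}
\label{eq:term}
\E[e^{-sB};\pi,\,t_n\le B<t_{n+1}]=f_\pi(\psi_{p-1}(q)).
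\end{equation}

The jump rates are bounded, so the events in \eqref{eq:term} partition $\{B<\infty\}$. The PAoI is $B$ plus an independent service time, and summing \eqref{eq:term} gives \eqref{eq:series} below. Paths with at least $n$ jumps correspond to the event $B\ge t_n$. They contribute at most $\E[e^{-st_n}]\le(\bar c/(\bar c+s))^n$. The same argument gives the delay if C3 is applied to the leader in place of the follower.

A stronger bound holds if no relayed flow has a level $l<p$. Packets that reach a relay after the follower then cannot delay it. We may switch off the external arrivals at each relay once the follower has reached it. This \textit{reduced chain} stops when the follower enters the gateway, so its C3 paths have $c_\pi=0$.

Let $Q_k$ be the number of packets that reach relay $k$ between the leader and the follower. The arrivals at relay $k$ are Poisson, and each is tagged independently with probability $\lambda/\Lambda_k$. The leader is a typical tagged arrival at every relay. Hence $\Prob\{Q_k\ge L\}=(1-\lambda/\Lambda_k)^L$ for every integer $L\ge1$.

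If all $Q_k<L$, the reduced chain involves at most $N(L-1)+2$ packets, each making at most $N+1$ jumps. So only finitely many paths have this property, and their terms sum to $\E[e^{-sA};\max_kQ_k<L]$. A union bound over $k$ and the density formula preceding \eqref{eq:aoi} complete the proof of the following result.

\begin{theorem}
\label{th:series}
Let $N\ge1$, with arbitrary routes and levels.

(i) With the weights of cases C1--C3,
\begin{equation}
\label{eq:series}
\alpha(s)=\beta_p(s)\sum_{\pi\text{ in C3}}f_\pi\big(\psi_{p-1}(s+c_\pi)\big).
\end{equation}
The same formula gives $\tau(s)$ if, when the leader enters the gateway, \eqref{eq:C1} is multiplied by $w_p$ instead of $v$ and the path passes directly to C3. Then $\delta(s)$ is given by \eqref{eq:aoi}. Both series have nonnegative terms. In each, the finitely many paths with fewer than $n$ jumps leave an error of at most $(\bar c/(\bar c+s))^n$.

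(ii) Suppose that no relayed flow has a level $l<p$. Then \eqref{eq:tau} holds, and \eqref{eq:series} also holds for the reduced chain. Its finitely many paths with $\max_kQ_k<L$ give the LST of a measure that is dominated by the PAoI law and has mass at least $1-\varepsilon_L$, where
\[
\varepsilon_L=\sum_{k=1}^N(1-\lambda/\Lambda_k)^L.
\]
Using this measure in place of the PAoI law overestimates $\Prob\{\Delta\le x\}$ by at most $\lambda x\varepsilon_L$.
\end{theorem}

Each term of \eqref{eq:series} is a finite expression in the roots $\psi_j$, the functions $\beta_l$ and, at removable singularities, their derivatives. The bound $\varepsilon_L$ depends only on the share of the tagged flow at each relay, so it does not deteriorate as a node approaches saturation.

\subsection{The two-hop system}

We return to the model of \cite{source}. It has $K=2$ and one relay of rate $\mu$, which carries only the level-$1$ flow. The level-$2$ flow enters at the gateway.

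\paragraph*{Priority packets} Here $p=1$, $\lambda=\lambda_1$, $\theta=\mu-\lambda$ and $\psi_1(x)=x$. The root $\psi=\psi_2$ is the inverse of $u-\lambda_2(1-\beta_2(u))$. Equations \eqref{eq:res}--\eqref{eq:m} give
\begin{align*}
v_1(x)&=\frac{(1-\rho)x+\lambda_2(1-\beta_2(x))}{\lambda+(x-\lambda)/\beta_1(x)},\\
I(x)&=\frac{1-\rho}{\lambda+(x-\lambda)/\beta_1(\psi(x))},\\
m_2(x)&=\frac{v_1(x)-xI(x)}{1-\beta_2(x)},\\
G(s,x)&=\beta_1(s)\big[v_1(s)-sI(s+x)\\
&\qquad\qquad-(1-\beta_2(s))\,m_2(s+x)\big].
\end{align*}
By Theorem~\ref{th:sum}, the exact PAoI transform is
\begin{equation}
\alpha(s)=\frac{\mu\,G(s,\lambda)}{\mu+s}-\frac{\lambda s\,G(s,\mu)}{(\mu+s)(\theta+s)}.
\end{equation}
The AoI transform follows from \eqref{eq:aoi} with $\tau(s)=\theta v_1(s)/(\theta+s)$.

For the average, assume finite second moments and put $\Gamma(x)=b_1+I(x)+b_2m_2(x)$. Then $\Gamma(\lambda)=1/\lambda$, and \eqref{eq:M} reads $M(x)=M(\lambda)+\Gamma(x)-1/x$. With $\eta=1/\beta_1(\psi(\lambda))-1/\beta_1(\lambda)$, differentiation gives
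\begin{align*}
\lambda^2I'(\lambda)&=-\frac{1-\rho}{\beta_1(\psi(\lambda))},\\
\lambda^2m_2'(\lambda)&=-\frac{\lambda_2}{\beta_1(\lambda)}+\frac{(1-\rho)\lambda\eta}{1-\beta_2(\lambda)}.
\end{align*}
Substituting in \eqref{eq:meanN}, we obtain the exact average AoI:
\begin{align}
\E[\Delta]={}&\frac1\mu+b_1+\frac{\lambda_1b_1^{(2)}+\lambda_2b_2^{(2)}}{2(1-\rho_1)}+\frac{1-\rho_1}{\lambda\beta_1(\lambda)}\nonumber\\
&-(1-\rho)\eta\Big(\frac{b_2}{1-\beta_2(\lambda)}-\frac1\lambda\Big)+\frac{\lambda^2\Gamma(\mu)}{\mu\theta}.\label{eq:mean2}
\end{align}

\paragraph*{Non-priority packets} These are the case $N=0$, $p=2$ of Theorem~\ref{th:sum}, with $\lambda=\lambda_2$, $\lambda_1^0=\lambda_1$ and $\lambda_2^0=0$. Thus $\alpha(s)=G(s,\lambda_2)$.

The derivation in \cite{source} contains an approximation for this class too. It considers a follower that arrives after the gateway has emptied, and takes $1-\rho_1$ as the probability that it finds the gateway idle. By \eqref{eq:I} with $f_K=1$, this probability is $\lambda_2/\psi_1(\lambda_2)$. For $\lambda_1>0$ it is strictly larger than $1-\rho_1$, because $\phi_1(u)>(1-\rho_1)u$ for $u>0$.

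\section{Selected numerical results}
\label{sec:num}

We evaluate \eqref{eq:mean2} in the setting of \cite{source}, where all service times are exponential with mean $1$. In this case $\psi(x)$ is the positive root of $u^2+(1-\lambda_2-x)u-x$, and
\begin{align*}
\E[\Delta]={}&2+\frac{\rho}{1-\lambda}+\frac1\lambda-\lambda-(1-\rho)\big(\psi(\lambda)-\lambda\big)\\
&+\frac{\lambda^2}{1-\lambda}\Big[1+\frac{2-2\rho+\lambda_2}{2-\lambda}-\frac{1-\rho}{1+(1-\lambda)\psi(1)}\Big].
\end{align*}
For $\lambda_2=0$ this reduces to
\[
2+\frac1\lambda+\frac{2\lambda^2}{1-\lambda}+\frac{\lambda^2}{2-\lambda},
\]
which is the known value for two exponential queues \cite{kam}, \cite[Theorem~2]{aged}. The other two averages are $\E[T]=1+(1+\rho)/(1-\lambda)$ and $\E[A]=\E[T]+1/\lambda$.

Table~\ref{tab:num} lists values computed from these formulas. As in \cite{source}, the AoI is smallest at an intermediate update rate. In these examples the average PAoI exceeds the average AoI by between $5\%$ and $17\%$, and the difference grows with the update rate.

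\begin{table}[t]
\centering
\caption{Averages for priority packets in the two-hop system}
\label{tab:num}
\begin{tabular}{ccccc}
\hline
$\lambda_1$ & $\lambda_2$ & System delay & AoI & PAoI\\
\hline
0.2 & 0 & 2.500 & 7.122 & 7.500\\
0.4 & 0 & 3.333 & 5.133 & 5.833\\
0.6 & 0 & 5.000 & 5.724 & 6.667\\
0.2 & 0.3 & 2.875 & 7.467 & 7.875\\
0.4 & 0.3 & 3.833 & 5.606 & 6.333\\
0.6 & 0.3 & 5.750 & 6.464 & 7.417\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:concl}

We have obtained the exact AoI, PAoI and delay transforms of a Poisson flow that crosses any number of exponential FCFS relays and then a general-service node with any number of non-preemptive priority levels. The PAoI transform is a finite sum for dedicated relays, an explicit integral for one-hop Poisson cross traffic, and a series with a geometric error bound for arbitrary routes along the line.

When other flows share several hops with the tagged one, we have not summed the series in closed form, and the number of its terms grows quickly with the size of the network. General service times and non-preemptive priorities at the relays also remain open, because Lemma~\ref{lem:front} relies on the reversibility of the $M/M/1$ queue.

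\end{document}
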